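\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{O}}
\allowdisplaybreaks

\title{Simultaneous Estimation of a Quantum Time Series\\ with Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the task of estimating $\tr(\cO U^t\rho U^{-t})$ for all $t=1,\dots,k$, given a known observable with $\norm{\cO}\le1$, copies of a $q$-qubit state $\rho$, and black-box access to a unitary $U$ and its inverse.
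At a fixed additive error of at most $1/20$, the last value alone takes $O(k)$ queries, while gentle measurement and quantum gradient estimation both take about $k^{3/2}$ queries for all $k$ values.
We show that $\tO(k^{4/3}q^{1/3})$ queries suffice, and that $\Omega(k^{4/3})$ queries are necessary already on $O(\log k)$ qubits.
The complexity at such an error is therefore $\widetilde\Theta(k^{4/3})$ when $C\log k\le q\le\operatorname{polylog}k$, for an absolute constant $C$.
The estimator is computationally efficient.
As an application, the gradient of a single-qubit Pauli expectation at the output of a $q$-qubit circuit with $k$ parameterized local gates can be estimated to constant entrywise error using $\tO(k^{4/3}q^{1/3})$ gates.
\end{abstract}

\section{Introduction}

Many quantum experiments and simulations record how an expectation value changes in time.
For an observable $\cO$, an initial state $\rho$ and a unitary time step $U$, the values to be estimated are
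\begin{equation}\label{eq:series}
\tr(\cO U\rho U^{-1}),\quad \tr(\cO U^2\rho U^{-2}),\quad\dots,\quad \tr(\cO U^k\rho U^{-k}).
\end{equation}
Quench dynamics has this form. So do dynamical correlation functions and, if the step may vary with time, gradients of parameterized circuits.

The $t$-th value is a nonlinear functional of $U$, and it can be estimated to constant error with $O(t)$ queries.
Restarting the evolution for every $t$ therefore costs $\tO(k^2)$ queries.\footnote{The notation $\tO$ and $\widetilde\Theta$ hides factors polylogarithmic in $k$ and $1/\varepsilon$, where $\varepsilon$ is the additive error.}
Chen, Wang, Yu and Zhang~\cite{CWYZ25} faced the same quadratic cost for the functionals $\tr(\cO\rho),\dots,\tr(\cO\rho^k)$.
They showed that it is avoidable: the whole list costs only a logarithmic factor more than its last entry.
They also asked about simultaneous estimation when the input is a circuit that can be queried.
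We study this question for the functionals \eqref{eq:series} of the queried unitary itself.

For a classical Markov chain, $O(\log k)$ trajectories give every value, because a trajectory can be observed without being changed.
For quantum dynamics, two different methods reach $\tO(k^{3/2})$ queries.
One evolves about $\sqrt k$ copies together and measures them gently~\cite{Sin24,COPW26}.
The other runs one copy forward and backward about $\sqrt k$ times~\cite{HWM22}.
We show that on systems of polylogarithmically many qubits the optimal exponent is $4/3$.

\subsection{Main results}

All observables have operator norm at most $1$.

\begin{theorem}[Simultaneous estimator, Theorem~\ref{thm:upper}(i) restated]\label{thm:main}
Let $\cO$ be a known observable on $q$ qubits.
With probability at least $2/3$, all $k$ values in \eqref{eq:series} can be estimated to additive error $\varepsilon$ using
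\[
\tO\bigl(k^{4/3}q^{1/3}/\varepsilon^{8/3}\bigr)\ \text{queries to $U$ and $U^\dagger$}
\quad\text{and}\quad
\tO\bigl((kq)^{1/3}/\varepsilon^{8/3}\bigr)\ \text{copies of $\rho$}.
\]
\end{theorem}

The estimator needs no description of $U$, no controlled queries, and no circuit that prepares $\rho$.
It also allows the unitary and the observable to depend on $t$.
At constant error it improves on $k^{3/2}$ whenever $q\le k^{1/2-\Omega(1)}$.

\begin{theorem}[Lower bound, Theorem~\ref{thm:lower} restated]\label{thm:optimal}
Let $k\ge3$ and $0<\varepsilon\le1/20$.
Estimating the $k$ values in \eqref{eq:series} to additive error $\varepsilon$ requires
\[
\Omega\Bigl(\min\bigl\{(k/\varepsilon)^{4/3},\ k^{3/2}/\varepsilon\bigr\}\Bigr)
\]
queries to controlled $U$ and controlled $U^\dagger$.
This holds on $O(\log(k/\varepsilon))$ qubits, with $\rho=\ketbra00$ and with $\cO$ a single-qubit Pauli operator.
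\end{theorem}

The lower bound puts no restriction on adaptivity, memory or computation.

\begin{corollary}\label{cor:tight}
There is an absolute constant $C$ such that, for fixed $\varepsilon\le1/20$ and $C\log k\le q\le\operatorname{polylog}k$, estimating \eqref{eq:series} takes $\widetilde\Theta(k^{4/3})$ queries to $U$ and $U^\dagger$.
\end{corollary}

Some lower limit on $q$ is needed, since tomography of $U$ solves the problem with $O(4^qk/\varepsilon)$ queries~\cite{HKOT23}.
We do not determine the optimal dependence on large $q$, or on $\varepsilon$ between $k^{-1/2}$ and a constant.

Section~\ref{sec:app} gives two applications in which all quantum gates and classical operations are counted.
The first is the gradient estimator stated in the abstract.
The second estimates the expectations of $k$ efficiently implementable $\pm1$-valued observables on $q$ qubits, in polynomial time, from $\tO(\sqrt q/\varepsilon^3)$ copies.

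\subsection{Related work}

Table~\ref{tab:cmp} compares our bounds with the closest ones known to us.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Task & Prior work & This work\\
\midrule
Time series, constant $\varepsilon$ & $O(k^{3/2})$ \cite{COPW26} & $\widetilde\Theta(k^{4/3})$\\
Time series, $\varepsilon\le k^{-1/2}$, $\rho=\ketbra00$ & $\tO(k^{3/2}/\varepsilon)$ \cite{HWM22} & $\Omega(k^{3/2}/\varepsilon)$\\
Gradient of a circuit, constant $\varepsilon$ & $\tO(k^{3/2})$ \cite{GAW19} & $\tO(k^{4/3}q^{1/3})$\\
\bottomrule
\end{tabular}
\caption{The first two rows count queries, with $q$ and $\varepsilon$ restricted as in Corollary~\ref{cor:tight} and Theorem~\ref{thm:optimal} respectively. The last row counts gates and classical operations.}
\label{tab:cmp}
\end{table}

\paragraph{Estimation of many expectation values}
Huggins et al.~\cite{HWM22} applied the gradient algorithm of Gily\'en, Arunachalam and Wiebe~\cite{GAW19} to estimate $k$ expectation values with $\tO(\sqrt k/\varepsilon)$ calls to a state preparation and its inverse.
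For a time series this gives $\tO(k^{3/2}/\varepsilon)$ queries.
Their lower bound concerns state preparations at error $O(k^{-1/2})$.
Our results show that their total evolution time is nearly optimal in that range, and that it is not optimal at constant error on few qubits.
The role of inverse queries in estimating a single value is studied in~\cite{TW25}.

\paragraph{Shadow tomography}
When $U$ is known, \eqref{eq:series} is an instance of shadow tomography~\cite{Aar18,AR19,BO21}.
Abbas et al.~\cite{AKH23} used this connection to estimate gradients with a number of quantum operations nearly linear in $k$.
Their method keeps a classical hypothesis for the state, so it needs a description of the circuit and classical resources exponential in $q$.
The noisy collective measurements of Sinha~\cite{Sin24} and of Chen, O'Donnell, Pelecanos and Wright~\cite{COPW26} apply each observable once, in order.
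They therefore work for unknown $U$, and the latter uses $O(\sqrt k/\varepsilon^2)$ copies.

\paragraph{Techniques from other settings}
Measuring weakly while a Hamiltonian holds the state in place is the protective measurement of Aharonov, Anandan and Vaidman~\cite{AAV93}; see also state restoration~\cite{FGH10}.
Those methods are given a Hamiltonian or a verifier that singles out the state.
We build a Hamiltonian from a few estimated values, and it need not have a gap or a unique ground state.
Our reweighting is boosting~\cite{FS97}, applied to queries as in~\cite{DRV10}.
Lemma~\ref{lem:search} adapts the threshold tests and the damage analysis of~\cite{COPW26}.
The lower bound uses Zhandry's compressed oracles~\cite{Zha19} and progress measures of adversary type~\cite{HLS07}.
Its tables with random column biases follow the fingerprinting constructions of differential privacy~\cite{BUV14}.

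\subsection{Recent developments}

For known observables, shadow tomography is now possible with a number of copies that is polylogarithmic in $k$ and independent of the dimension~\cite{JHL26,GPS26}.
These results do not bound the number of queries to an unknown evolution.
A recent preprint~\cite{OM26} concerns polynomial-time shadow tomography.
We have not been able to compare its theorems with ours, and we claim no priority for Corollary~\ref{cor:shadow}.

\subsection{Organization of this paper}

Section~\ref{sec:overview} explains the ideas.
Section~\ref{sec:est} constructs the estimator at constant error, and Section~\ref{sec:upper} derives the general upper bounds.
Section~\ref{sec:lower} proves the lower bound.
Sections~\ref{sec:app} and~\ref{sec:disc} contain applications and open questions.

\section{Technical Overview}\label{sec:overview}

\subsection{The simultaneous estimators}

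Let $A_t=U^{-t}\cO U^t$ and $a_t=\tr(A_t\rho)$.
Let $\bar A_t$ be the average of $A_t$ over a large constant number $n$ of copies, and put $h_t=(\bar A_t-a_t)^2$.
Consider a window of $m$ consecutive times.
The state $\rho^{\otimes n}$ has low energy for the Hamiltonian $\frac1m\sum_th_t$.
Conversely, in \emph{every} state of low energy, most $\bar A_t$ are close to $a_t$.
So our measurements may disturb the state as much as they like, provided that the energy stays low.

This Hamiltonian depends on the values we want to learn.
However, $\tO(q)$ randomly chosen terms approximate it as an operator, so we only need that many values in advance.

We attach a pointer qubit to each time in the window and move the copies through the window and back $p$ times.
On the way forward, pointer $t$ is coupled to $\bar A_t$ with strength $1/p$.
On the way back, we evolve briefly under the sampled Hamiltonian.
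The pointers act on the copies with independent random signs, so a forward pass is within $O(\sqrt{mq}/p)$ of the identity.
When $p$ is a large multiple of $\sqrt{mq}$, the round trip has an exactly conserved quantity that is close to the energy.
Most pointers then accumulate the correct angle.

Each window needs fresh copies, which cost up to $k$ queries to bring there.
The total is
\[
\frac km\bigl(k+m\sqrt{mq}\bigr),
\]
and its minimum over $m$ has order $k^{4/3}q^{1/3}$.
Boosting turns ``most values'' into ``all values''.
In each boosting round, one gentle forward pass supplies the values that are needed in advance.

\subsection{Lower bounds}

The hard evolution has $L$ blocks of length $\Theta(\Delta)$, with $L\Delta=\Theta(k)$.
Block $j$ slowly rotates a hidden state $\psi_{j-1}$ into a hidden state $\psi_j$, and then displays $\Delta$ commuting observables with independent random means.

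There are two natural ways to learn a block to constant error.
The algorithm can consume a copy of $\psi_j$, which must first be carried through all earlier blocks at a cost of order $k$.
It can instead borrow copies and return them, which takes about $\sqrt\Delta$ full rotations, each of cost $\Delta$.
We define one progress measure for each option.
The commutation relation of $\mathfrak{su}(2)$ shows that the two measures together bound all information about the block.
This gives $\Omega(L\min\{k,\Delta^{3/2}\})$ queries, which is $\Omega(k^{4/3})$ at $\Delta=k^{2/3}$.

\section{Simultaneous Estimators}\label{sec:est}

For the upper bounds we allow unknown $q$-qubit unitaries $U_1,\dots,U_k$ and known observables $\cO_1,\dots,\cO_k$. Define
\[
A_t=(U_t\cdots U_1)^\dagger\,\cO_t\,(U_t\cdots U_1),\qquad a_t=\tr(A_t\rho).
\]
A query applies some $U_t$ or $U_t^\dagger$ to one copy.
This section proves the following tradeoff.

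\begin{theorem}\label{thm:const}
For every integer $1\le m\le k$, all of $a_1,\dots,a_k$ can be estimated to error $1/8$, with probability at least $2/3$, using
\[
\tO\Bigl(\frac km+\sqrt{\frac{kq}m}\Bigr)\ \text{copies}
\qquad\text{and}\qquad
\tO\Bigl(k\Bigl(\frac km+\sqrt{\frac{kq}m}+\sqrt{mq}\Bigr)\Bigr)\ \text{queries}.
\]
\end{theorem}

\subsection{Conventions}

We may assume $\cO_t^2=I$.
Otherwise, add one qubit in the state $\ket0$ and replace $\cO_t$ by
\begin{equation}\label{eq:dilate}
\cO_t\otimes Z+\sqrt{I-\cO_t^2}\otimes X .
\end{equation}
For the analysis we fix a purification $\psi$ of $\rho$.
No operation touches the purifying register.

A copy is \emph{at position $t$} when its net evolution is $U_t\cdots U_1$.
Moving it from position $t$ to position $t'$ costs $|t-t'|$ queries.
We work in the Heisenberg picture.
Thus moving a copy leaves its state unchanged, and applying a function of $\cO_t$ at position $t$ applies the same function of $A_t$.
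For a group of copies, let $\bar A_t$ be the average of $A_t$ over the group, and let
\[
h_t=(\bar A_t-a_t)^2,\qquad 0\preceq h_t\preceq4I .
\]
Except in Lemma~\ref{lem:search}, a group consists of $n=1/\eta$ copies, where $\eta=10^{-8}$.
We have not optimized constants.

\begin{fact}[{Matrix Azuma and Chernoff bounds \cite[Theorems 7.1 and 1.1]{Tro12}}]\label{fact:tropp}
Let $X_1,\dots,X_m$ be random $d\times d$ Hermitian matrices with $\norm{X_s}\le\alpha$.
\begin{enumerate}
\item[(a)] If they are martingale differences, then $\Pr[\lambda_{\max}(\sum_sX_s)\ge u]\le d\,e^{-u^2/(8m\alpha^2)}$ for $u\ge0$.
\item[(b)] If they are independent and positive semidefinite, and $\sum_s\E X_s=I$, then $\Pr[\lambda_{\min}(\sum_sX_s)\le1/2]\le d\,e^{-1/(8\alpha)}$.
\end{enumerate}
\end{fact}

\subsection{Protected measurement of a window}

Let $J\subseteq[k]$ be an interval of at most $m$ times. Sums in this subsection run over $t\in J$.
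Suppose that we are given integers $\nu_t\ge0$ and, whenever $\nu_t>0$, a \emph{label} $b_t\in[-1,1]$ with $(b_t-a_t)^2\le\eta$.
Set
\[
\nu=\max\Bigl\{1,\sum_t\nu_t\Bigr\},\qquad
H=\frac1\nu\sum_t\nu_t(\bar A_t-b_t)^2,\qquad
p=\bigl\lceil4\sqrt{mq}/\eta^2\bigr\rceil .
\]
A \emph{protected run} is the following procedure.
\begin{enumerate}
\item Bring $n$ fresh copies to the start of $J$. For each $t\in J$, prepare a pointer qubit in $\ket+$, with Pauli operator $Z_t$.
\item Repeat $p$ times:
\begin{enumerate}
\item move forward through $J$, applying $\exp(-iZ_t\otimes\bar A_t/(2p))$ at position $t$;
\item move back through $J$, applying $\exp(-i\eta\nu_t(\bar A_t-b_t)^2/\nu)$ at position $t$.
\end{enumerate}
\item Measure Pauli $Y$ on every pointer, obtaining signs $Y_t$.
\end{enumerate}
It uses $O(1)$ copies and $O(k+m\sqrt{mq})$ queries.

\begin{lemma}\label{lem:protect}
If $\omega_t\ge0$ and $\beta\ge0$ satisfy $\sum_t\omega_th_t\preceq\sum_t\nu_th_t+\beta I$, then
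\[
\sum_t\omega_t\,(\E Y_t-\sin a_t)^2\le148\eta\sum_t\nu_t+2\beta+\eta\sum_t\omega_t .
\]
\end{lemma}

\begin{proof}
Every gate commutes with every $Z_t$.
Fix their eigenvalues $\theta\in\{\pm1\}^J$.
Let $K_\theta$ be the forward pass, $K_{\theta,t}$ its part up to and including position $t$, and $P$ the backward pass.
Put $W_\theta=PK_\theta$.
After $j$ round trips the state is
\[
\Xi_j=2^{-|J|/2}\sum_\theta\ket\theta\otimes W_\theta^j\psi^{\otimes n}.
\]
Write $\avg{\cdot}_j$ for expectation in $\Xi_j$.

\emph{The forward pass is close to the identity.}
Let $\alpha=1/(2np)$.
Then $K_{\theta,t}=M_t^{\otimes n}$, where $M_t=(\cos\alpha-i\theta_t\sin\alpha\,A_t)M_{t-1}$ and the product starts from $I$.
Hence
\[
M_t-I=-i\sin\alpha\sum_{s\le t}\theta_sA_sM_{s-1}+(\cos\alpha-1)\sum_{s\le t}M_{s-1}.
\]
The second term has norm at most $m\alpha^2/2$.
For uniform $\theta$, the first is a martingale with increments of norm at most $\alpha$.
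Apply Fact~\ref{fact:tropp}(a) to its Hermitian dilation, of dimension $2^{q+1}$, and integrate the tail.
Its mean squared norm is at most $8m\alpha^2(\ln2^{q+1}+1)\le24mq\alpha^2$.
Since $m\alpha^2\le1$, we get $\E_\theta\norm{M_t-I}^2\le49mq\alpha^2$, and so
\begin{equation}\label{eq:kick}
\E_\theta\norm{K_{\theta,t}-I}^2\le49n^2mq\alpha^2\le\eta^4\qquad(t\in J).
\end{equation}

\emph{The energy stays low.}
The norms of the exponents in $P$ sum to at most $4\eta$.
Therefore $\norm{P-I+i\eta H}\le e^{4\eta}-1-4\eta\le16\eta^2$.
It follows that the Hermitian operator $\frac i2(W_\theta-W_\theta^\dagger)$ is within $16\eta^2+\norm{K_\theta-I}$ of $\eta H$.
This operator commutes with $W_\theta$, so its expectation in $W_\theta^j\psi^{\otimes n}$ does not depend on $j$.
Initially $\avg H_0\le1/n+\eta=2\eta$.
Averaging over $\theta$ and using \eqref{eq:kick} gives, for every $j$,
\[
\avg H_j\le\avg H_0+\frac2\eta\,(16\eta^2+\eta^2)\le36\eta .
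\]
For labeled $t$ we have $h_t\preceq2(\bar A_t-b_t)^2+2\eta I$.
The hypothesis of the lemma now yields
\begin{equation}\label{eq:energy}
\sum_t\omega_t\avg{h_t}_j\le74\eta\sum_t\nu_t+\beta .
\end{equation}

\emph{The pointers record the values.}
Fix $t$, and consider the circuit in which each of the $p$ gates on pointer $t$ is replaced by $\exp(-ia_tZ_t/(2p))$.
In that circuit the pointer is decoupled, and its final $Y$ expectation is $\sin a_t$.
Replace the gates one at a time, starting with the last, so that each replacement acts on a state of the original circuit.
The replacement in round trip $j+1$ changes the final vector by at most $\norm{(\bar A_t-a_t)\Xi}/(2p)$, where $\Xi$ is the state just after the original gate.
By \eqref{eq:kick}, $\norm{\Xi-\Xi_j}\le\eta^2$.
Thus
\[
|\E Y_t-\sin a_t|\le\frac1p\sum_{j=0}^{p-1}\sqrt{\avg{h_t}_j}+2\eta^2 .
\]
The square of the right side is at most $\frac2p\sum_j\avg{h_t}_j+\eta$.
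Multiply by $\omega_t$, sum over $t$, and apply \eqref{eq:energy}.
\end{proof}

\subsection{Sampling the Hamiltonian}

Random rounding of any weights gives the hypothesis of Lemma~\ref{lem:protect}.

\begin{lemma}\label{lem:sparse}
Let $\lambda_t\ge0$, let the $u_t$ be independent and uniform in $[0,1)$, and let $\beta=16(nq+3\ln k)$.
With probability at least $1-k^{-3}$,
\[
\frac12\sum_{t\in J}\lambda_th_t\preceq\sum_{t\in J}\lfloor\lambda_t+u_t\rfloor\,h_t+\beta I .
\]
\end{lemma}

\begin{proof}
The integer $\lfloor\lambda_t+u_t\rfloor$ has mean $\lambda_t$, and it is the sum of $\lfloor\lambda_t\rfloor$ and a Bernoulli variable.
Hence $S=\sum_t\lfloor\lambda_t+u_t\rfloor h_t+2\beta I$ is a sum of independent positive semidefinite matrices of norm at most $4$, some of them deterministic.
After conjugation by $(\E S)^{-1/2}$, these have norm at most $2/\beta$.
By Fact~\ref{fact:tropp}(b), $S\succeq\frac12\E S$ except with probability $2^{nq}e^{-\beta/16}\le k^{-3}$.
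Rearranging gives the claim.
\end{proof}

\subsection{Finding the labels}

The next lemma checks many guesses at a cost governed by how many of them are nearly right.
Its proof follows~\cite[Sections 3 and 4]{COPW26}. We include it because we need this particular form.

\begin{lemma}\label{lem:search}
Let $\gamma,\delta\in(0,1)$ and $B\ge1$.
Let $\mathcal T$ be a nonempty finite set of pairs $(t,x)\in[k]\times[-1,1]$, at most $B$ of which satisfy $|x-a_t|\le5\gamma$.
Using one forward pass of
\[
s=O\bigl(\sqrt{B/\delta}\,\log(4|\mathcal T|/\delta)/\gamma^2\bigr)
\]
copies, we can, with probability at least $1-\delta$, accept every pair with $|x-a_t|\le\gamma$ and reject every pair with $|x-a_t|>5\gamma$.
\end{lemma}

\begin{proof}
Let $\kappa=\ln(4|\mathcal T|/\delta)/\gamma$ and $s=\lceil20\kappa\sqrt{B/\delta}/\gamma\rceil$.
Then $s\ge20\kappa$ and $s\ge20/\gamma^2$.
Process the pairs in order of $t$, always on the same $s$ copies.
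For the pair $(t,x)$, define
\[
f(u)=\frac1{1+e^{\kappa(|u-x|-3\gamma)}},\qquad F=f(\bar A_t),
\]
and measure with Kraus operators $\sqrt F$ (accept) and $\sqrt{I-F}$ (reject).
Call an outcome \emph{wrong} if it violates the conclusion.
On the spectral subspace $|\bar A_t-a_t|\le\gamma$, the POVM element of a wrong outcome is at most $e^{-\kappa\gamma}=\delta/(4|\mathcal T|)$.

Let $N_i=I-\ketbra\psi\psi$ on copy $i$, and let $N=\sum_iN_i$.
We first show that
\begin{equation}\label{eq:hN}
h_t\preceq10(N+I)/s .
\end{equation}
Let $A^{(i)}$ be $A_t$ on copy $i$, and put $T_i=N_iA^{(i)}(I-N_i)$ and $T=\sum_iT_i$.
Then $A^{(i)}-a_t=(A^{(i)}-a_t)N_i+T_i$.
For a unit vector $v$, Cauchy--Schwarz gives
\[
\Bigl\lVert\sum_i(A^{(i)}-a_t)N_iv\Bigr\rVert^2\le4s\avg N,\qquad\norm{T^\dagger v}^2\le s\avg N .
\]
Also $T^\dagger T=TT^\dagger+\sum_i[T_i^\dagger,T_i]\preceq TT^\dagger+sI$.
So $s^2\avg{h_t}\le2(5s\avg N+s)$, which proves \eqref{eq:hN}.

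Next we show that the two Kraus operators $K$ of a test satisfy
\begin{equation}\label{eq:drift}
\sum_KKNK\preceq N+\frac{\kappa^2}sF .
\end{equation}
Fix $i$.
Taking the half-sum and half-difference over the two signs of $A^{(i)}$, write $K=c_K+d_KA^{(i)}$, where $c_K$ and $d_K$ are real functions of the other $A^{(l)}$.
Then $\sum_K(c_K^2+d_K^2)=I$ and $\sum_Kc_Kd_K=0$. Hence
\[
\sum_KKN_iK=N_i+\sum_Kd_K^2\,(A^{(i)}N_iA^{(i)}-N_i)\preceq N_i+\sum_Kd_K^2 .
\]
Both $\sqrt f$ and $\sqrt{1-f}$ have derivative at most $\kappa\sqrt f/2$ in absolute value.
On an interval of length $2/s$, the function $f$ varies by a factor of at most $e^{2\kappa/s}\le2$.
Therefore $\sum_Kd_K^2\preceq\kappa^2F/s^2$, and summing over $i$ proves \eqref{eq:drift}.

For the analysis, stop at the first wrong outcome, and let $\pi$ be the probability that one occurs.
The stopped process accepts at most $B+1$ pairs.
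By \eqref{eq:drift}, its final expectation of $N$ is at most $\kappa^2(B+1)/s$.
The subnormalized states just after a first wrong outcome have total trace $\pi$.
At most $\delta/4$ of this trace lies in the respective subspaces $h_t\le\gamma^2$.
Applying \eqref{eq:hN} to these states gives
\[
\gamma^2\Bigl(\pi-\frac\delta4\Bigr)\le\frac{10}s\Bigl(\frac{\kappa^2(B+1)}s+\pi\Bigr)\le\gamma^2\Bigl(\frac\delta{20}+\frac\pi2\Bigr).
\]
Thus $\pi\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}

By padding, assume $k\ge20$.
Split $[k]$ into $\lceil k/m\rceil$ windows of length at most $m$.
With $\beta$ as in Lemma~\ref{lem:sparse}, set
\[
R=\lceil3\ln k\rceil,\qquad\gamma=\eta/R,\qquad\sigma=\lceil k/m\rceil\beta/\eta,\qquad\ell(z)=\min\{1,256z^2\}.
\]
The algorithm has $R$ rounds.
Round $r$ produces an estimate $y_t^{(r)}$ of $\sin a_t$ for every $t$.
After $r$ rounds, the algorithm knows the functions
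\[
w_t^{(r)}(x)=\exp\Bigl(\sum_{r'\le r}\ell\bigl(y_t^{(r')}-\sin x\bigr)\Bigr).
\]
We maintain the invariant
\begin{equation}\label{eq:inv}
\sum_{t=1}^kw_t^{(r)}(a_t)\le\Phi_r:=1.1^rk,
\end{equation}
which holds for $r=0$.

Suppose that \eqref{eq:inv} holds for some $r<R$.
Put $\lambda_t(x)=\sigma w_t^{(r)}(x)/\Phi_r$ and $\lambda_t=\lambda_t(a_t)$, so that $\sum_t\lambda_t\le\sigma$.
Since $\ell$ is $32$-Lipschitz and $32R\cdot5\gamma\le\ln2$,
\begin{equation}\label{eq:smooth}
\lambda_t/2\le\lambda_t(x)\le2\lambda_t\qquad\text{whenever }|x-a_t|\le5\gamma .
\end{equation}
Round $r+1$ proceeds as follows.
\begin{enumerate}
\item Draw independent uniform $u_t\in[0,1)$. Let $\mathcal T$ consist of the pairs $(t,x)$ with $x\in\gamma\mathbb Z\cap[-1,1]$ and $\lfloor2\lambda_t(x)+u_t\rfloor\ge1$.
\item If $\mathcal T$ is nonempty, apply Lemma~\ref{lem:search} with $B=88\sigma$ and $\delta=1/(10R)$.
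For each $t$ with an accepted pair, choose one such pair $(t,x)$ and set $b_t=x$ and $\nu_t=\lfloor2\lambda_t(x)+u_t\rfloor$.
For the other $t$, set $\nu_t=0$.
\item In every window, perform $O(\eta^{-1}\log k)$ independent protected runs with these labels. Let $y_t^{(r+1)}$ be the mean of the outcomes $Y_t$.
\end{enumerate}

Let $\nu_t^-=\lfloor\lambda_t+u_t\rfloor$ and $\nu_t^+=\lfloor4\lambda_t+u_t\rfloor$.
By the scalar Chernoff bound, $\sum_t\nu_t^+\le8\sigma$ except with probability $e^{-4\sigma/3}\le k^{-2}$.
By \eqref{eq:smooth}, a pair $(t,x)\in\mathcal T$ with $|x-a_t|\le5\gamma$ has $\nu_t^+\ge1$, and each $t$ has at most $11$ such pairs.
So the promise of Lemma~\ref{lem:search} holds.

Suppose that the search succeeds.
Then every label has error at most $5\gamma\le\sqrt\eta$.
If $\nu_t^-\ge1$, the grid point nearest to $a_t$ gives a pair in $\mathcal T$, and this pair is accepted.
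Together with \eqref{eq:smooth}, this shows that $\nu_t^-\le\nu_t\le\nu_t^+$ for all $t$.
By Lemma~\ref{lem:sparse}, apart from a further event of probability $k^{-2}$, Lemma~\ref{lem:protect} applies in every window with $\omega_t=\lambda_t/2$.
Summing over the windows gives
\[
\sum_t\frac{\lambda_t}2(\E Y_t-\sin a_t)^2\le148\eta\cdot8\sigma+2\beta\lceil k/m\rceil+\frac{\eta\sigma}2\le1187\eta\sigma .
\]
By Hoeffding's inequality, $(y_t^{(r+1)}-\E Y_t)^2\le\eta$ for all $t$, except with probability $k^{-2}$.
In that case $\sum_t\lambda_t(y_t^{(r+1)}-\sin a_t)^2\le5000\eta\sigma$.
Since $e^{\ell(z)}\le1+512z^2$,
\[
\sum_tw_t^{(r+1)}(a_t)\le\Phi_r+512\cdot5000\,\eta\,\Phi_r\le\Phi_{r+1}.
\]

Hence \eqref{eq:inv} holds at $r=R$ with probability at least $1-3R/k^2-1/10\ge2/3$.
Each round with $|y_t^{(r)}-\sin a_t|\ge1/16$ multiplies the weight of $t$ by $e$.
For every $t$, the number of such rounds is therefore at most $\ln\Phi_R\le0.1R+\ln k<R/2$.
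So the median of $y_t^{(1)},\dots,y_t^{(R)}$ is within $1/16$ of $\sin a_t$.
Clip it to $[-\sin1,\sin1]$ and apply $\arcsin$, which is $2$-Lipschitz on that interval.
The result is within $1/8$ of $a_t$.

In each round, the search uses $\tO(\sqrt\sigma)=\tO(\sqrt{kq/m})$ copies and at most $k$ queries per copy.
There are also $\tO(k/m)$ protected runs.
Adding their costs gives the stated bounds.\qed

\section{Query Complexity Upper Bounds}\label{sec:upper}

\subsection{Arbitrary precision}

\begin{theorem}\label{thm:upper}
For $0<\varepsilon<1$, all of $a_1,\dots,a_k$ can be estimated to error $\varepsilon$, with probability at least $2/3$, within either of the following budgets:
\begin{enumerate}
\item[(i)] $\tO((kq)^{1/3}/\varepsilon^{8/3})$ copies and $\tO(k^{4/3}q^{1/3}/\varepsilon^{8/3})$ queries;
\item[(ii)] $\tO(\sqrt q/\varepsilon^3)$ copies and $\tO(k^{3/2}\sqrt q/\varepsilon^3)$ queries.
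\end{enumerate}
\end{theorem}

\begin{proof}
First let $\varepsilon=1/8$.
Part (ii) is Theorem~\ref{thm:const} with $m=k$.
For part (i) with $q\le\sqrt k$, take $m=\lceil(k^2/q)^{1/3}\rceil$.
Then each of $k/m$, $\sqrt{kq/m}$ and $\sqrt{mq}$ is $O((kq)^{1/3})$.
For $q>\sqrt k$, apply Lemma~\ref{lem:search} to all pairs in $[k]\times(\gamma\mathbb Z\cap[-1,1])$, with $\gamma=1/40$, $B=11k$ and $\delta=1/3$.
Any accepted pair for $t$ estimates $a_t$.
This uses one pass of $\tO(\sqrt k)$ copies, and $\sqrt k\le(kq)^{1/3}$.

For general $\varepsilon$ we halve the error repeatedly, starting from estimates $y_t=0$ with error $\delta=1$.
Suppose that $|y_t-a_t|\le\delta$ for all $t$, where $\delta$ is a power of $1/2$.
Regard $b=\delta^{-2}$ copies as one system of $bq$ qubits, with steps $U_t^{\otimes b}$.
Let $\bar\cO_t$ be the average of $\cO_t$ over these copies.
Put $X_t=(\bar\cO_t-y_t)/(2\delta)$, and obtain $\cO_t'$ by clipping the eigenvalues of $X_t$ to $[-1,1]$.
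At time $t$,
\[
\avg{X_t}=\frac{a_t-y_t}{2\delta},\qquad\avg{X_t^2}\le\frac{1/b+\delta^2}{4\delta^2}=\frac12 .
\]
Clipping changes a real number $x$ by at most $x^2/4$, so $|\avg{\cO_t'}-\avg{X_t}|\le1/8$.
The case already proved gives estimates $z_t$ of $\avg{\cO_t'}$ with error $1/8$.
Then $y_t+2\delta z_t$ is within $\delta/2$ of $a_t$.

There are $\lceil\log_2(1/\varepsilon)\rceil$ stages, each with $b\le\varepsilon^{-2}$.
Repeating each stage and taking coordinatewise medians makes the total failure probability at most $1/3$.
A stage replaces $q$ by $bq$, and each of its copies and queries costs $b$ original ones.
This gives the factor $b^{4/3}\le\varepsilon^{-8/3}$ in (i) and $b^{3/2}\le\varepsilon^{-3}$ in (ii).
\end{proof}

\subsection{Gate complexity}

\begin{proposition}\label{prop:gates}
Suppose that each $\cO_t$ is a Hermitian unitary whose controlled version has a circuit of at most $G$ gates that restores its workspace.
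Let $Q$ be either query bound in Theorem~\ref{thm:upper}.
Then the corresponding algorithm uses $\tO(GQ)$ further gates and classical operations.
\end{proposition}

\begin{proof}
At position $t$, we can coherently record the eigenvalue of $\cO_t$ on each of $b$ copies and add these values in a counter.
The clipped observable $\cO_t'$ is a function of the counter.
Its dilation \eqref{eq:dilate} is Pauli $Z$ on the extra qubit, conjugated by a rotation whose angle is a function of the counter.
So we can also record the eigenvalue of the dilation and average it over a group.

Every gate of a protected run, and every test in Lemma~\ref{lem:search}, is a phase or a one-qubit rotation controlled by this average, followed by uncomputation.
A test ends by measuring the rotated qubit.
Each visit to a position involves $\tO(1)$ such operations, and so costs $\tO(G)$ gates per copy.
Updating the weights and forming $\mathcal T$ takes $\tO(k)$ operations per round.
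Arithmetic with polylogarithmically many bits makes the total rounding error negligible.
\end{proof}

\section{Query Complexity Lower Bounds}\label{sec:lower}

The following statement requires only that each estimate separately be correct with probability $2/3$.
Notation in this section is independent of that in Sections~\ref{sec:est} and~\ref{sec:upper}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property.
Let $k\ge3$, $0<\varepsilon\le1/20$ and $q\ge C\log(k/\varepsilon)$, and let $\cO$ be Pauli $Z$ on one of $q$ qubits.
Suppose that an algorithm makes at most $Q$ queries to controlled $U$ and controlled $U^\dagger$, and outputs $y_1,\dots,y_k$ with
\[
\Pr\bigl[\,|y_t-\bra0U^{-t}\cO U^t\ket0|\le\varepsilon\,\bigr]\ge2/3
\]
for every $q$-qubit unitary $U$ and every $t\in[k]$.
Then $Q\ge c\min\{(k/\varepsilon)^{4/3},\,k^{3/2}/\varepsilon\}$.
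\end{theorem}

\subsection{The hard instances}

We may assume $1\le Q\le(k/\varepsilon)^2$. Set
\begin{equation}\label{eq:params}
L=\max\bigl\{1,\lfloor(k\varepsilon^2)^{1/3}\rfloor\bigr\},\qquad
\Delta=\Bigl\lfloor\frac k{3L}\Bigr\rfloor,\qquad
D=\bigl\lceil C_0(k/\varepsilon)^{10}\bigr\rceil,
\end{equation}
where $C_0$ is a large constant.
For $j\in[L]$ and $i\in[\Delta]$, draw independent Haar random $g_{j,i}\in\mathrm{SU}(2)$, and put
\[
\xi_j=\bigotimes_{i=1}^\Delta g_{j,i}\ket0,\qquad\alpha_{j,i}=\bra0g_{j,i}^\dagger Zg_{j,i}\ket0 .
\]
For $j\in[L]$ and $x\in[D]$, independently draw a \emph{cell} $(r_{j,x},c_{j,x})$.
The password $r_{j,x}\in[D]$ is uniform.
The string $c_{j,x}\in\{0,1\}^\Delta$ is the outcome of measuring a fresh copy of $\xi_j$ in the computational basis.
The large vectors $\xi_j$ only define this distribution; they are not states of the system.

The system consists of a clock with values in $\mathbb Z_{3L\Delta}$, a data register with basis $\ket\star$ and $\ket{j,x,r}$, and an output qubit on which $\cO$ acts.
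Its initial state is $\ket0\ket\star\ket0$.
It fits in $O(\log(k/\varepsilon))$ qubits, and we let $U$ act trivially on unused dimensions and qubits.
Define orthonormal states and rotations by
\begin{gather*}
\psi_0=\ket\star,\qquad\psi_j=\frac1{\sqrt D}\sum_x\ket{j,x,r_{j,x}},\qquad
G_j=\ketbra{\psi_j}{\psi_{j-1}}-\ketbra{\psi_{j-1}}{\psi_j},\\
T_j^{\pm1}=e^{\pm\vartheta G_j}=I\pm\sin\vartheta\,G_j+(1-\cos\vartheta)G_j^2,\qquad\vartheta=\frac\pi{2\Delta}.
\end{gather*}
Thus $T_j^\Delta\psi_{j-1}=\psi_j$.
The \emph{read gate} $C_{j,i}$ flips the output qubit exactly when the data register is $\ket{j,x,r_{j,x}}$ for some $x$ and bit $i$ of $c_{j,x}$ is $1$.

Let $W_0,\dots,W_{3L\Delta-1}$ be the concatenation, over $j=1,\dots,L$, of the lists
\[
\underbrace{T_j,\dots,T_j}_{\Delta\text{ times}},\ C_{j,1},C_{j,1},\ C_{j,2},C_{j,2},\ \dots,\ C_{j,\Delta},C_{j,\Delta},
\]
and let $U=\sum_t\ketbra{t+1}t\otimes W_t$.
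Just after the first of the two gates $C_{j,i}$, the expectation of $\cO$ is an average of $D$ signs.
Given the $g$'s, these signs are independent with mean $\alpha_{j,i}$.
Let $y_{j,i}$ be the algorithm's estimate for that time.
By Chebyshev's inequality,
\begin{equation}\label{eq:success}
\Pr\bigl[\,|y_{j,i}-\alpha_{j,i}|\le2\varepsilon\,\bigr]\ge\frac23-\frac1{D\varepsilon^2}\ge0.65 .
\end{equation}

Up to known unitaries, a query has the form $\mathcal U=\sum_v\ketbra vv\otimes W^{(v)}$.
Here $v$ ranges over clock and control values, and each $W^{(v)}$ is the identity, some $T_j^{\pm1}$, or some $C_{j,i}$.
We defer all measurements to the end.

\subsection{Recording the queries}

We purify the random instance.
The tuple $g=(g_{j,i})$ is held in $L^2(\mathrm{SU}(2)^{L\Delta})$, initially in the constant function $1$.
Each cell is held in a register $\mathbb C\ket\bot\oplus(\mathbb C^D\otimes\mathbb C^{2^\Delta})$, initially in the state
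\[
\ket{e_j}=\frac1{\sqrt D}\sum_r\ket r\otimes\xi_j(g).
\]
We call all of these the \emph{oracle registers}.
The query $\mathcal U$ is controlled on the basis values of the cells, with $\bot$ read as $(1,0^\Delta)$.
It is unitary and does not depend on $g$.

Let $S$ act on every cell of block $j$ by the reflection $I-(\ket\bot-\ket{e_j})(\bra\bot-\bra{e_j})$, which exchanges $\ket\bot$ and $\ket{e_j}$.
We conjugate the whole computation by $S$.
The cells now start in $\bot$, and a query is $S\mathcal US$.
The joint distribution of $g$ and the output is unchanged.
Let $\Psi$ be the final state, and write $\avg\cdot$ for expectation in $\Psi$.
Let $m_j$ be the operator counting the cells of block $j$ that are not $\bot$, and call $\sum_jm_j$ the \emph{size}.

We approximate the conjugated query by an operator that depends on $g$ in a simple way.
For $j\ge1$, define a map from the oracle registers to the data and oracle registers by
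\[
V_j'=\frac1D\sum_{x,r}\ket{j,x,r}\otimes\bigl((\ket r\otimes\xi_j)\bra\bot\bigr)_{\text{cell }(j,x)},
\]
and let $V_0'=\ket\star\otimes I$.
For $j\ge1$, the map $V_j'$ raises $m_j$ by exactly one. It factors as
\begin{equation}\label{eq:factor}
V_j'=B_j(I\otimes\xi_j),
\end{equation}
where $B_j$ does not depend on $g$.
Since $B_j^\dagger B_j=I-m_j/D$, both $B_j$ and $V_j'$ are contractions.
Let
\[
G_j'=V_j'V_{j-1}'^\dagger-V_{j-1}'V_j'^\dagger .
\]
Obtain $\mathcal U'$ from $\mathcal U$ by substituting $G_j'$ for $G_j$ in the quadratic formula for $T_j^{\pm1}$, and leaving the read gates as they are.
The operator $\mathcal U'$ need not be unitary.

\begin{lemma}\label{lem:record}
Throughout the computation the size is at most $4Q$.
On states of size at most $4Q$, the operator $S\mathcal US-\mathcal U'$ has norm at most $\zeta=O(\sqrt{Q/D})$.
\end{lemma}

\begin{proof}
Let $V_j$ be the isometry that prepares $\psi_j$, controlled on the cells.
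Then $G_j=V_jV_{j-1}^\dagger-V_{j-1}V_j^\dagger$ and $SV_0S=V_0'$.
For $j\ge1$, write
\[
SV_jS=\frac1{\sqrt D}\sum_x\ket{j,x}\otimes v_x,\qquad V_j'=\frac1{\sqrt D}\sum_x\ket{j,x}\otimes v_x' .
\]
Here $v_x$ is an isometry that outputs a password and acts on no cell other than $(j,x)$.
Hence $SV_jS$ changes the size by at most one.
A read gate also involves only one cell in each term.
So a query changes the size by at most four, which proves the first claim.

On $\ket\bot$, the map $v_x$ gives $D^{-1/2}\sum_r\ket r\otimes S(\ket r\otimes\xi_j)$.
Since $\norm{(S-I)(\ket r\otimes\xi_j)}=\sqrt{2/D}$, this is within $\sqrt{2/D}$ of $v_x'\ket\bot$.
On the complement of $\ket\bot$ we have $v_x'=0$.
For a unit vector $\phi$ of size at most $s$, it follows that
\[
\norm{(SV_jS-V_j')\phi}^2=\frac1D\sum_x\norm{(v_x-v_x')\phi}^2\le\frac{4+2s}D .
\]
Both maps change the size by at most one, so their adjoints obey the same bound with $s+1$ in place of $s$.
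Each term of $T_j^{\pm1}$ is a product of at most four of these contractions.
Replacing them one at a time proves the claim for the rotations.

On the data value $\ket{j,x,r}$, the read gate $C_{j,i}$ equals $I+(X-I)\otimes\Pi$.
Here $\Pi$ projects cell $(j,x)$ onto the values with password $r$ and $i$-th bit $1$.
We have $\Pi\ket\bot=0$ and $\norm{\Pi\ket{e_j}}\le D^{-1/2}$.
On this cell, therefore, $\norm{(S-I)\Pi}\le\sqrt{2/D}$, and so $\norm{SC_{j,i}S-C_{j,i}}=O(D^{-1/2})$.
\end{proof}

Let $Q_j$ be the sum, over all queries, of the squared norm of the part of the state on which the query applies $T_j^{\pm1}$.
Then $\sum_jQ_j\le Q$. Put $Q_{L+1}=0$.

\begin{lemma}\label{lem:progress}
Let $\Gamma$ be a bounded Hermitian operator on the oracle registers.
Suppose that it annihilates the initial state, and commutes with the size and with every $C_{j,i}$. Then
\[
\avg\Gamma\le\frac7\Delta\sum_jQ_j\,\norm{[\Gamma,G_j']}+2Q\zeta\norm\Gamma .
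\]
\end{lemma}

\begin{proof}
Only queries change the expectation of $\Gamma$.
A query on the state $\phi$ changes it by $\langle S\mathcal US\phi,[\Gamma,S\mathcal US]\phi\rangle$.
By Lemma~\ref{lem:record}, replacing $S\mathcal US$ by $\mathcal U'$ inside the commutator costs at most $2\zeta\norm\Gamma$.
All operators involved are block diagonal in $v$.
So block $v$ contributes at most its weight in $\phi$ times the norm of its commutator.
This commutator vanishes except for the rotations.
For $T_j^{\pm1}$, the bound $\norm{G_j'}\le2$ shows that its norm is at most $(\vartheta+2\vartheta^2)\norm{[\Gamma,G_j']}\le\frac7\Delta\norm{[\Gamma,G_j']}$.
\end{proof}

\subsection{Two progress measures}

The first measure counts the copies that have been consumed in the later blocks.

\begin{lemma}\label{lem:count}
For some $j_0\le\lceil L/2\rceil$, we have $\sum_{j\ge j_0}\avg{m_j}\le28Q/(L\Delta)+8Q^2\zeta$.
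\end{lemma}

\begin{proof}
Choose $j_0\le\lceil L/2\rceil$ with $Q_{j_0}\le2Q/L$.
Let $M=\sum_{j\ge j_0}m_j$ and $\Gamma=\min\{M,4Q\}$, so that $\avg\Gamma=\avg M$.
The operator $V_j'V_{j-1}'^\dagger$ raises $m_j$ by one and, if $j>1$, lowers $m_{j-1}$ by one.
It therefore preserves $M$ if $j\ne j_0$, and raises $M$ by one if $j=j_0$.
Hence $[\Gamma,G_j']=0$ for $j\ne j_0$, and $\norm{[\Gamma,G_{j_0}']}\le2$.
The read gates preserve every $m_j$.
Now apply Lemma~\ref{lem:progress}.
\end{proof}

The second measure bounds what is learned from copies that are returned.
Fix a block $j$.
For $X\in\mathfrak{su}(2)$, let $\partial_i(X)$ be the derivative at $s=0$ along $g_{j,i}\mapsto g_{j,i}e^{sX}$.
Extend it complex linearly in $X$.
Then
\[
[\partial_i(X),\partial_i(X')]=\partial_i([X,X']),\qquad\partial_i(X)^\dagger=\partial_i(X^\dagger).
\]
All our states and query operators are polynomials in the entries of $g$ and their conjugates.
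The space of these polynomials is an orthogonal sum of finite-dimensional subspaces invariant under the derivatives, so no domain issues arise.
With $E=\ketbra01$ and $\lambda>0$, define
\[
\Lambda_j=\sum_{i=1}^\Delta\partial_i(E)^\dagger\partial_i(E),\qquad\Gamma_j=\frac{\Lambda_j}{\Lambda_j+\lambda^2}.
\]

\begin{lemma}\label{lem:deriv}
For every $j$, we have $\avg{\Gamma_j}\le7(Q_j+Q_{j+1})/(\Delta\lambda)+2Q\zeta$.
\end{lemma}

\begin{proof}
The operator $\Gamma_j$ acts only on the variables $g_{j,i}$ and annihilates constants.
It commutes with the size, with the read gates, and with $G_l'$ for $l\notin\{j,j+1\}$.
By Lemma~\ref{lem:progress}, it suffices to prove $\norm{[\Gamma_j,G']}\le1/\lambda$ for $G'\in\{G_j',G_{j+1}'\}$.

Along $X$, the functions $g\ket0$ and $\bra0g^{-1}$ have derivatives $gX\ket0$ and $-\bra0Xg^{-1}$.
Consequently
\[
\partial_i(E)\xi_j=0,\qquad\partial_i(E)\xi_j^\dagger=-(\xi_j^{(i)})^\dagger,
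\]
where $\xi_j^{(i)}$ is $\xi_j$ with its $i$-th factor replaced by $g_{j,i}\ket1$.
The vectors $\xi_j^{(1)},\dots,\xi_j^{(\Delta)}$ are orthonormal.
Let $\partial$ be the column of operators $(\partial_i(E))_{i\in[\Delta]}$.
By \eqref{eq:factor}, one term of $G'$ contains $\xi_j$ and the other contains $\xi_j^\dagger$.
All remaining factors are contractions that do not depend on the $g_{j,i}$.
Bessel's inequality therefore shows that the column $([\partial_i(E),G'])_i$ has norm at most $1$.

Consider the self-adjoint operator
\[
\mathcal D=\begin{pmatrix}0&\partial^\dagger\\ \partial&0\end{pmatrix},
\]
and let $G'$ act on each of its $1+\Delta$ summands.
Since $G'$ is anti-Hermitian, the two off-diagonal blocks of $[\mathcal D,G']$ are adjoints of each other.
Thus $\norm{[\mathcal D,G']}\le1$, and the resolvent identity gives $\norm{[(\mathcal D\pm i\lambda)^{-1},G']}\le\lambda^{-2}$.
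Finally, $\Gamma_j$ is the upper left block of
\[
I-\lambda^2(\mathcal D^2+\lambda^2)^{-1}=I-\frac\lambda{2i}\bigl((\mathcal D-i\lambda)^{-1}-(\mathcal D+i\lambda)^{-1}\bigr).
\]
Hence $\norm{[\Gamma_j,G']}\le1/\lambda$.
\end{proof}

The following exact identity links the two measures.

\begin{lemma}\label{lem:charge}
For every block $j$ and every $i\in[\Delta]$, we have $\partial_i(Z)\Psi=m_j\Psi$.
\end{lemma}

\begin{proof}
Multiplying $g_{j,i}$ on the right by $\operatorname{diag}(z,\bar z)$, with $|z|=1$, multiplies $\xi_j$ and $\ket{e_j}$ by $z$.
It therefore conjugates $S$ by $z^{m_j}$.
The operator $m_j$ commutes with $\mathcal U$ and with the algorithm's own gates, and it annihilates the initial state.
So $\Psi(g)$ becomes $z^{m_j}\Psi(g)$.
Differentiate at $z=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mu=(1000\varepsilon)^{-2}$ and $\lambda=\sqrt{\mu\Delta}$.
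Average Lemmas~\ref{lem:count} and~\ref{lem:deriv} over the blocks $j\ge j_0$, of which there are at least $L/2$.
Since $1/\mu\le2500$, some block $j$ satisfies
\begin{equation}\label{eq:small}
2\avg{\Gamma_j}+\frac{\avg{m_j}}\mu\le\frac{56Q}{L\Delta^{3/2}\sqrt\mu}+\frac{56Q}{L^2\Delta\mu}+O(Q^2\zeta).
\end{equation}
Choose $C_0$ in \eqref{eq:params} so that the last term is at most $1/800$.

Let $\Psi'$ be the projection of $\Psi$ onto the joint spectral subspace where $\Lambda_j\le\lambda^2$ and $m_j\le\mu$.
By Markov's inequality, $\norm{\Psi-\Psi'}^2$ is at most the left side of \eqref{eq:small}.
Since $\langle\Psi',\Lambda_j\Psi'\rangle\le\mu\Delta$, there is an $i$ with $\norm{\partial_i(E)\Psi'}^2\le\mu$.
The projection commutes with $\partial_i(Z)$ and $m_j$, so Lemma~\ref{lem:charge} also holds for $\Psi'$.
Using $[E,E^\dagger]=Z$, we obtain
\[
\norm{\partial_i(E^\dagger)\Psi'}^2=\norm{\partial_i(E)\Psi'}^2+\langle\Psi',m_j\Psi'\rangle\le2\mu .
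\]
Hence $\norm{\partial_i(X)\Psi'}\le3\sqrt\mu$ for $X=E-E^\dagger\in\mathfrak{su}(2)$.

Let $s=\arcsin(20\varepsilon)\le32\varepsilon$, and let $\tau$ be the unitary induced by the translation $g_{j,i}\mapsto g_{j,i}e^{sX}$.
Then
\begin{equation}\label{eq:shift}
\norm{\tau\Psi-\Psi}\le3s\sqrt\mu+2\norm{\Psi-\Psi'}\le0.1+2\norm{\Psi-\Psi'}.
\end{equation}
This translation changes $\alpha_{j,i}$ by the inner product of a uniformly random unit vector in $\mathbb R^3$ with a fixed vector of length $2\sin s=40\varepsilon$.
The change is therefore uniform on $[-40\varepsilon,40\varepsilon]$, and its absolute value is at most $4\varepsilon$ with probability $0.1$.

Let $P$ be the projector onto the event in \eqref{eq:success}.
The events $P$ and $\tau P\tau^{-1}$ can both hold only if the change in $\alpha_{j,i}$ is at most $4\varepsilon$.
The marginal of $g$ in $\Psi$ is Haar measure, so $\avg P+\avg{\tau P\tau^{-1}}\le1.1$.
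On the other hand, $\avg P\ge0.65$ and $\avg{\tau P\tau^{-1}}\ge\avg P-\norm{\tau\Psi-\Psi}$.
Hence $\norm{\tau\Psi-\Psi}\ge0.2$, and \eqref{eq:shift} gives $\norm{\Psi-\Psi'}^2\ge1/400$.

Combining this with \eqref{eq:small} and $L\Delta=\Theta(k)$ yields
\[
Q=\Omega\Bigl(k\min\Bigl\{\frac{\sqrt\Delta}\varepsilon,\frac L{\varepsilon^2}\Bigr\}\Bigr).
\]
If $k\varepsilon^2\ge1$, both terms in the minimum are $\Theta(k^{1/3}\varepsilon^{-4/3})$.
Otherwise $L=1$, and the minimum is $\Theta(\sqrt k/\varepsilon)$.\qed

\section{Applications}\label{sec:app}

\subsection{Gradients of quantum circuits}

Consider a $q$-qubit circuit $C(x)=U_k\cdots U_1$ with layers $U_t=e^{-ix_tP_t/2}V_t$.
Each $P_t$ is a known Hermitian unitary on $O(1)$ qubits, and each $V_t$ is a fixed unitary.
Let $M$ be a single-qubit Pauli operator, and put $f(x)=\bra0C(x)^\dagger MC(x)\ket0$.
Classical backpropagation computes a gradient at the cost of a constant number of evaluations.
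Abbas et al.~\cite{AKH23} asked how closely quantum circuits can approach this.

\begin{corollary}\label{cor:grad}
At any given $x$, all entries of $\nabla f(x)$ can be estimated to error $\varepsilon$, with probability at least $2/3$, using $\tO(k^{4/3}q^{1/3}/\varepsilon^{8/3})$ calls to the $V_t$ and their inverses.
If each $V_t$ is a gate on $O(1)$ qubits, the same bound holds for the total number of gates and classical operations.
If the $V_t$ are arbitrary black boxes, then $\Omega(k^{4/3})$ calls are necessary at $\varepsilon=1/20$, already on $O(\log k)$ qubits.
\end{corollary}

\begin{proof}
Let $C_t=U_t\cdots U_1$ and $\ket\chi=C_k^\dagger MC_k\ket0$.
Differentiation gives $\partial f/\partial x_t=\operatorname{Im}\bra\chi C_t^\dagger P_tC_t\ket0$.
This is the expectation of $Y\otimes P_t$ after $I\otimes C_t$ is applied to the state $(\ket0\ket\chi+\ket1\ket0)/\sqrt2$.
A copy of that state costs $O(k)$ calls: apply $C_k$, a controlled $M$, and $C_k^\dagger$.
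The upper bounds follow from Theorem~\ref{thm:upper}(i) and Proposition~\ref{prop:gates}.

For the lower bound, take $U$ and $\cO$ from Theorem~\ref{thm:lower}, and add a qubit that the first layer prepares in $\ket+$.
Let every $V_t$ apply $U$ to the original system, let $P_t=Z\otimes\cO$, and let $M$ be Pauli $Y$ on the added qubit.
Then $\nabla f(0)$ is the time series \eqref{eq:series}.
\end{proof}

\subsection{Shadow tomography in polynomial time}

Taking every $U_t=I$ in Theorem~\ref{thm:upper}(ii) and Proposition~\ref{prop:gates} gives the following.

\begin{corollary}\label{cor:shadow}
Let $\cO_1,\dots,\cO_k$ be Hermitian unitaries on $q$ qubits, with circuits of size $G$ as in Proposition~\ref{prop:gates}.
All values $\tr(\cO_t\rho)$ can be estimated to error $\varepsilon$, with probability at least $2/3$, from $\tO(\sqrt q/\varepsilon^3)$ copies of $\rho$ in time $\tO(Gk^{3/2}\sqrt q/\varepsilon^3)$.
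\end{corollary}

Up to logarithmic factors, this is the copy count of~\cite[Theorem 1.2]{COPW26}, obtained here without a $2^q$-dimensional classical hypothesis.
Their protocol handles adaptively chosen observables, whereas ours needs the list in advance.

\section{Discussion}\label{sec:disc}

For the powers of a state, the whole list costs about as much as its last entry~\cite{CWYZ25}.
For the powers of a reversible evolution, in the range of Corollary~\ref{cor:tight}, the overhead is $\widetilde\Theta(k^{1/3})$.
We close with three questions.

\begin{enumerate}
\item Many qubits.
The factor $q^{1/3}$ comes from the operator norm estimate \eqref{eq:kick}.
For $q\ge\sqrt k$ and constant error, our bounds are $\Omega(k^{4/3})$ and $\tO(k^{3/2})$.
Is a polynomial dependence on $q$ necessary?

\item Intermediate precision.
For $\varepsilon\ge k^{-1/2}$, the exponent of $1/\varepsilon$ is $4/3$ in our lower bound and $8/3$ in our upper bound.
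Do $\tO((k/\varepsilon)^{4/3})$ queries suffice on polylogarithmically many qubits?

\item Structured dynamics.
The hard instances are nonlocal black boxes.
The lower bound does not exclude an efficient estimator of nearly linear cost that uses locality, or the description of a circuit.
Does one exist?
\end{enumerate}

\end{document}
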